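\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Cone}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Smoothness and discontinuities of the sub-Lorentzian distance defined by an antinorm}
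\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the distance of a left-invariant sub-Lorentzian structure given by a continuous antinorm on a closed convex salient cone that generates the Lie algebra. Suppose that the dual function is an antinorm and is smooth inside the dual cone. We prove that the distance is then smooth on an open dense part of the attainable set, in any region where durations of admissible curves are locally bounded. This covers all Carnot groups with a cone spanning the first layer. For such groups we show that the distance can nevertheless jump at interior points of the attainable set, and we find all ranks $r\geqslant2$ and steps $s$ for which this never happens: $s\leqslant2$ and $(r,s)=(2,3)$. In every other case we give a counterexample with a quadratic antinorm. Continuity on the whole Carnot group is characterized by a condition on the cone alone.
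\end{abstract}

\section{Introduction}

Sub-Lorentzian problems have been studied by the methods of geometric control theory since the works of M.~Grochowski~\cite{G1,G2}. The distance was found by Yu.\,L.~Sachkov and E.\,F.~Sachkova for the Heisenberg group~\cite{SS}, and by Yu.\,L.~Sachkov for flat structures on the Martinet distribution~\cite{S}. A.\,V.~Podobryaev~\cite{P} considered left-invariant problems with an arbitrary cone and antinorm. He showed that normal extremals keep their causal type when the dual function is an antinorm too. Extremals on groups of dimension two and three were computed in~\cite{LLP}, and the existence of longest paths was studied in~\cite{LP,P2}.

We ask how regular the resulting distance is when no explicit synthesis is available. The distance of a globally hyperbolic Lorentzian manifold is continuous~\cite{BEE}. A complete sub-Riemannian distance is continuous as well, and by a theorem of A.\,A.~Agrachev~\cite{A} it is smooth on an open dense set. D.~Barilari and F.~Boarotto~\cite{BB} extended the latter theorem to affine systems with quadratic cost and unconstrained controls. In the sub-Lorentzian case the controls are constrained, and the length is in general not differentiable at light-like vectors. Moreover, a longest path of positive length can end on the boundary of the attainable set~\cite{S}, so that the distance jumps to zero there. We do not know of an earlier result that decides whether the distance on a Carnot group is continuous \emph{inside} the attainable set.

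Our first result is a sub-Lorentzian version of Agrachev's theorem. Assume that the dual function is an antinorm, smooth inside the dual cone, and that durations of admissible curves are locally bounded. Then an open dense set of attainable points consists of smoothness points of the distance, each reached by a unique longest path, which is time-like (Theorem~\ref{th-1}). No condition on abnormal extremals is imposed. The scheme of the proof, with touching test functions, ranks and Sard's theorem, comes from~\cite{RT,A,BB}. We add two ingredients. The rank is computed from a Gram form weighted by the antinorm, which ignores light-like arcs. The reverse triangle inequality replaces continuity of the distance.

The other results concern Carnot groups with a cone spanning the first layer and any continuous antinorm. The distance is continuous on the whole group exactly when all time-like rays from the identity enter the interior of the attainable set (Theorem~\ref{th-2}). Among ranks at least two, continuity in this interior holds for all structures of a given rank and step exactly when the step is at most two, or the rank is two and the step is three (Theorem~\ref{th-3}). In particular, it fails on the free Carnot group of rank $2$ and step $4$ from~\cite[Example~3]{P}, where jumps occur at the ends of abnormal arcs lying over hyperbolas. Our example of step three has a different mechanism: two light-like arcs compete with each other.

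The problem is stated in Section~\ref{sec-problem}. Section~\ref{sec-smooth} deals with points of smoothness and Section~\ref{sec-cont} with continuity. The counterexamples are built in Section~\ref{sec-ex}.

\section{\label{sec-problem}Problem statement}

Let $G$ be a connected Lie group of dimension $n\geqslant1$ with Lie algebra $\g$. Let $\Cone\subset\g$ be a closed convex cone which is salient, i.e., contains no line. We always assume that $V=\sspan\Cone$ generates $\g$. By $\ri\Cone$ we denote the interior of $\Cone$ in $V$. Its elements are called time-like, and the other nonzero elements of $\Cone$ are called light-like. We fix a Euclidean norm on $\g$ and the dual norms on $\g^*$ and $V^*$.

\begin{definition}[see~\cite{Pr,P}]
A \emph{continuous antinorm} is a continuous concave positively homogeneous function $\alpha:\Cone\to\R$ that is positive on $\ri\Cone$ and zero on $\Cone\setminus\ri\Cone$. The \emph{dual cone} and the \emph{dual function} are
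$$
\Cone^\vee=\{p\in\g^*\mid p|_\Cone\leqslant0\},\qquad
\alpha^\vee(p)=-\sup\{\langle p,v\rangle\mid v\in\Cone,\ \alpha(v)=1\}.
$$
We say that $\alpha^\vee$ \emph{is an antinorm} if it vanishes on the boundary of $\Cone^\vee$.
\end{definition}

The set $\intt\Cone^\vee$ consists of the covectors that are negative on $\Cone\setminus0$. The function $\alpha^\vee$ is positive on this set and equals $-\infty$ outside $\Cone^\vee$.

Fix $\ell\in\g^*$ positive on $\Cone\setminus0$. A control $u\in L^\infty([0,1],\Cone)$ defines an admissible curve $g_u$, its \emph{length} $J(u)$ and its \emph{duration} $\tau(u)$:
$$
\dot g_u=L_{g_u*}u,\quad g_u(0)=\id,\qquad J(u)=\int_0^1\alpha(u)\,dt,\qquad \tau(u)=\int_0^1\ell(u)\,dt.
$$
After a reparametrization $\ell(u)$ is constant. We call such a control \emph{normalized}.

\begin{definition}
The \emph{attainable set} $\A$ is the set of all endpoints $g_u(1)$. The \emph{sub-Lorentzian distance} is
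$$
d(g)=\sup\{J(u)\mid g_u(1)=g\}\quad\text{for } g\in\A,\qquad d(g)=0\quad\text{for } g\notin\A.
$$
A \emph{longest path} is a normalized control attaining this supremum, or its curve.
\end{definition}

Concatenation of curves gives
\begin{equation}\label{eq-triangle}
gg'\in\A,\qquad d(gg')\geqslant d(g)+d(g')\qquad\text{for } g,g'\in\A.
\end{equation}
By Krener's theorem~\cite[Ch.~8]{AS} the identity lies in the closure of $\intt\A$. Hence $\intt\A$ is dense in $\A$.

\begin{definition}
Durations are \emph{locally bounded} on an open set $\Omega\subset G$ if each point of $\Omega$ has a neighborhood such that $\tau$ is bounded on the set of controls ending in it.
\end{definition}

\begin{remark}\label{rem-carnot}
A \emph{Carnot group} of rank $r$ and step $s$ is a simply connected group with $\g=V_1\oplus\dots\oplus V_s$, where $[V_1,V_j]=V_{j+1}$, $V_s\neq0$, $V_{s+1}=0$ and $\dim V_1=r$. On such a group we always assume $\sspan\Cone=V_1$. We may take $\ell$ vanishing on $[\g,\g]$, and then $\tau(u)=\ell(\log g_u(1))$. So durations are locally bounded on $\Omega=G$. The dilations $\delta_\lambda$ preserve $\A$, and $d\circ\delta_\lambda=\lambda d$.
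\end{remark}

The next lemma is standard, compare~\cite{LP}.

\begin{lemma}\label{lem-compact}
A sequence of normalized controls of bounded duration has a subsequence $u_k$ converging weakly-$*$ to a normalized control $u$. We have $g_{u_k}\to g_u$ uniformly and $\limsup J(u_k)\leqslant J(u)$. If $J(u_k)\to J(u)$, then $\alpha(u_k)\to\alpha(u)$ weakly-$*$ in $L^\infty$.
\end{lemma}

\begin{proof}
The controls are uniformly bounded, $\Cone$ is closed and convex, and the system is linear in the control. This gives the convergence of controls and curves. Since $\alpha$ is continuous and concave, $\limsup\int_E\alpha(u_k)\leqslant\int_E\alpha(u)$ for every measurable $E\subset[0,1]$. If $J(u_k)\to J(u)$, apply this to $E$ and to its complement. We get $\int_E\alpha(u_k)\to\int_E\alpha(u)$.
\end{proof}

So if durations are locally bounded on $\Omega$, then $\A\cap\Omega$ is closed in $\Omega$ and each of its points is reached by a longest path. The function $d$ is finite and upper semicontinuous on $\Omega$.

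\section{\label{sec-smooth}Points of smoothness}

Let $u$ be a longest path with $g=g_u(1)\neq\id$. By Pontryagin's maximum principle (see~\cite[Ch.~12, 18]{AS} and~\cite{P}) there is a nonzero pair $(p,\nu)\in\g^*\times\{0,1\}$ such that $h(t)=p\circ\Ad_{g_u(t)}$ satisfies
\begin{equation}\label{eq-pmp}
\begin{aligned}
\langle h(t),v\rangle+\nu\alpha(v)&\leqslant0&&\text{for all $t$ and all $v\in\Cone$},\\
\langle h(t),u(t)\rangle+\nu\alpha(u(t))&=0&&\text{for almost all $t$}.
\end{aligned}
\end{equation}
A nonzero normalized control satisfying~\eqref{eq-pmp} is called \emph{normal} with covector $p$ if $\nu=1$, and \emph{abnormal} if $\nu=0$.

Call $g\in\intt\A$ a \emph{touching point} if $d-\varphi$ has a local maximum at $g$ for some smooth function $\varphi$. A longest path to such a point $g\neq\id$ maximizes $J(u)-\varphi(g_u(1))$ among the curves ending near $g$. By the transversality condition it is normal, and its covector can be chosen so that
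\begin{equation}\label{eq-transv}
h(1)=-L_g^*D\varphi(g).
\end{equation}

\begin{theorem}\label{th-1}
Assume that $\alpha^\vee$ is an antinorm and is smooth on $\intt\Cone^\vee$. Let durations be locally bounded on an open set $\Omega\subset G$. Then there is an open set $\Sigma\subset\A\cap\Omega$, dense in $\A\cap\Omega$, with the following properties.

\emph{(1)} The distance $d$ is smooth on $\Sigma$. It is real analytic there if $\alpha^\vee$ is real analytic on $\intt\Cone^\vee$.

\emph{(2)} Each point of $\Sigma$ is reached by exactly one longest path. This path is time-like, normal and not abnormal.
\end{theorem}

The assumptions on $\alpha^\vee$ hold for the quadratic antinorm $\sqrt{u_0^2-u_1^2-\dots-u_k^2}$. They also hold for $u_1^{a_1}\cdots u_k^{a_k}$ on an orthant, where $k\geqslant2$, $a_i>0$ and $\sum a_i=1$. We keep these assumptions until the end of the section and begin with two lemmas.

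For $h\in\intt\Cone^\vee$ the supremum defining $\alpha^\vee(h)$ is attained. If $v$ is a maximum point, then $-v$ is a supergradient of $\alpha^\vee$ at $h$, so $v=-\nabla\alpha^\vee(h)$. For $q\in\intt\Cone^\vee$ consider the equation
\begin{equation}\label{eq-exp}
\dot g=-L_{g*}\bigl(\alpha^\vee(h)\nabla\alpha^\vee(h)\bigr),\qquad h=q\circ\Ad_g\in\intt\Cone^\vee,\qquad g(0)=\id.
\end{equation}
Put $\Exp q=g(1)$ when the solution exists on $[0,1]$. This is a smooth map of an open subset of $\g^*$ to $G$, analytic if $\alpha^\vee$ is. Along a solution with control $u$ the derivative of $\alpha^\vee(h)$ equals $\langle h,[u,\nabla\alpha^\vee(h)]\rangle=0$. So the solution is a time-like curve of length $\alpha^\vee(q)$. After normalization it is normal with covector $q/\alpha^\vee(q)$.

For a control $u$ define a nonnegative quadratic form on $\g^*$:
$$
Q_u(p)=\int_0^1\alpha(u(t))\,\bigl|(p\circ\Ad_{g_u(t)})|_V\bigr|^2\,dt.
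$$
Denote its kernel by $N(u)$ and its rank by $\rk u$.

\begin{lemma}\label{lem-normal}
\emph{(a)} Let $u$ be normal with covector $p$. Then $u$ is time-like and, up to parametrization, $g_u$ is the solution of~\eqref{eq-exp} with $q=J(u)p$. Every element of $p+N(u)$ is also a covector of $u$. If $q$ is a regular point of $\Exp$, then $\rk u=n$.

\emph{(b)} If $u$ is abnormal, then $\rk u<n$.
\end{lemma}

\begin{proof}
(a) The inequality in~\eqref{eq-pmp} gives $\alpha^\vee(h(t))\geqslant1$ for all $t$. As $\alpha^\vee$ is an antinorm, $h(t)\in\intt\Cone^\vee$. Hence $\alpha(u)=-\langle h,u\rangle$ is separated from zero. The supremum defining $\alpha^\vee(h)$ is attained at $u/\alpha(u)$, so $\alpha^\vee(h)=1$ and $u/\alpha(u)=-\nabla\alpha^\vee(h)$. Parametrizing proportionally to length, we obtain~\eqref{eq-exp}.

Since $\alpha(u)>0$ almost everywhere, $N(u)$ is the annihilator of the span $W$ of all subspaces $\Ad_{g_u(t)}V$. Adding an element of $N(u)$ to $p$ therefore does not change $h(t)|_V$. Finally, a variation $v$ of a control gives the variation $\int_0^1\Ad_{g(t)}v(t)\,dt$ of the endpoint in the right trivialization. So the image of $D\Exp(q)$ lies in the right translate of $W$.

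(b) Let $\nu=0$. At almost every time with $u(t)\in\ri\Cone$ the covector $h(t)$ is nonpositive on $\Cone$ and vanishes at $u(t)$. Hence $h(t)|_V=0$ at such times, and $0\neq p\in N(u)$.
\end{proof}

\begin{remark}
The proof shows that a covector with $\alpha^\vee(h)=0$ can satisfy~\eqref{eq-pmp} only with $\nu=0$. So we count the light-like extremals in~\cite[Theorem~1]{P} as abnormal ones.
\end{remark}

\begin{lemma}\label{lem-limit}
Let normalized controls $u_k$ converge weakly-$*$ to $u\neq0$, and let $J(u_k)\to J(u)$.

\emph{(a)} We have $Q_{u_k}\to Q_u$. In particular, $\rk u\leqslant\liminf\rk u_k$.

\emph{(b)} If $u_k$ are normal with covectors $p_k\to p$, then $u$ is normal with covector $p$.

\emph{(c)} If $u_k$ are normal with covectors $p_k$, where $|p_k|\to\infty$ and $p_k/|p_k|\to\bar p$, then $\bar p\in N(u)$.
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem-compact}. In (b) the inequality in~\eqref{eq-pmp} passes to the limit. So does the equality $\int_0^1(\langle h_k,u_k\rangle+\alpha(u_k))\,dt=0$, where $h_k=p_k\circ\Ad_{g_{u_k}}$. The limit integrand is nonpositive, hence zero almost everywhere.

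(c) Let $|u_k|\leqslant R$ and fix $\varepsilon>0$. The set $\{v\in\Cone\mid |v|\leqslant R,\ \alpha(v)\geqslant\varepsilon\}$ is a compact subset of $\ri\Cone$. So its closed $\delta$-neighborhood in $V$ lies in $\Cone$ for some $\delta>0$. If $\alpha(u_k(t))\geqslant\varepsilon$ and $e\in V$ is a unit vector, then $\langle h_k(t),u_k(t)+\delta e\rangle\leqslant0$. Consequently
$$
\bigl|h_k(t)|_V\bigr|\leqslant-\langle h_k(t),u_k(t)\rangle/\delta=\alpha(u_k(t))/\delta
$$
for almost all such $t$. Splitting the integral according to whether $\alpha(u_k)<\varepsilon$, we get
$$
Q_{u_k}(p_k/|p_k|)\leqslant C\varepsilon+C_\varepsilon|p_k|^{-2},
$$
where $C$ does not depend on $\varepsilon$ and $k$. Let $k\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-1}]
Take a nonempty open set $O\subset\Omega\cap\intt\A$. Since $\intt\A$ is dense in $\A$, it suffices to find a nonempty open subset of $O$ with properties (1) and (2). We may assume that $\id\notin O$ and that the controls ending in $O$ have bounded durations.

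\emph{Step 1. An open set of constant rank.} For $g\in O$ let $r(g)$ be the least rank of a longest path to $g$. Let $g_0\in O$ be a point where this integer takes its greatest value $r_0$. We claim that $r=r_0$ at all points of $g_0\A$ close to $g_0$.

Otherwise there are points $g_k\in g_0\A$, $g_k\to g_0$, and longest paths $u_k$ to them with $\rk u_k<r_0$. By~\eqref{eq-triangle} we have $J(u_k)\geqslant d(g_0)$. By Lemma~\ref{lem-compact} a subsequence converges to a longest path $u$ to $g_0$, and $J(u_k)\to J(u)$. Lemma~\ref{lem-limit}(a) gives $\rk u<r_0$, a contradiction.

The open set $g_0\intt\A$ accumulates at $g_0$. So $r\equiv r_0$ on a nonempty open set $O_1\subset O$.

\emph{Step 2. The rank is full.} An upper semicontinuous function is continuous on a residual set. By Sard's theorem the critical values of $\Exp$ form a countable union of compact null sets, which is meager. So we can fix a point $g\in O_1$ where $d$ is continuous and which is not a critical value of $\Exp$.

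Maximize $d(x)-k|x-g|^2$ over a small closed coordinate ball centered at $g$. For large $k$ this gives touching points $g_k\to g$. Let $u_k$ be a longest path to $g_k$ of rank $r_0$. It is normal, and by Lemma~\ref{lem-normal}(a) it has a covector $p_k$ orthogonal to $N(u_k)$.

Pass to a subsequence converging to a control $u$. Since $d$ is continuous at $g$, this is a longest path and $J(u_k)\to J(u)$. We have $\rk u\leqslant r_0$ by Lemma~\ref{lem-limit}(a), and $\rk u\geqslant r(g)=r_0$. The forms $Q_{u_k}$ thus converge to a form of the same rank, so $N(u_k)\to N(u)$. If the sequence $p_k$ were unbounded, Lemma~\ref{lem-limit}(c) would give a unit covector that lies in $N(u)$ and is orthogonal to $N(u)$. Hence it is bounded, and $u$ is normal by Lemma~\ref{lem-limit}(b). As $g$ is not a critical value, Lemma~\ref{lem-normal}(a) yields $r_0=\rk u=n$.

\emph{Step 3. Finitely many branches.} Now every longest path to a point $x\in O_1$ has rank $n$. By Lemma~\ref{lem-normal} it is not abnormal, so it is normal and time-like. It corresponds to an element of the set
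$$
P(x)=\{q\mid\Exp q=x,\ \alpha^\vee(q)=d(x)\},
$$
and every element of $P(x)$ defines a longest path.

Let $x_k\to g$ and $q_k\in P(x_k)$. A subsequence of the corresponding paths converges, together with the lengths, to a longest path $u$ to $g$. Since $N(u)=0$, parts (c) and (b) of Lemma~\ref{lem-limit} show that a subsequence of $q_k$ converges to an element of $P(g)$. In particular, $P(g)$ is compact. It consists of regular points of $\Exp$, so it is a finite set $\{q^1,\dots,q^m\}$. Moreover, $P(x)$ lies in any prescribed neighborhood of this set when $x$ is close to $g$.

Let $\sigma_j$ be the local inverse of $\Exp$ with $\sigma_j(g)=q^j$, and put $d_j=\alpha^\vee\circ\sigma_j$. Near $g$ we have $d\geqslant d_j$, because $d_j(x)$ is the length of an admissible curve ending at $x$. Also $d(x)$ equals one of the numbers $d_j(x)$. Therefore $d=\max_j d_j$ near $g$. Finitely many closed sets $\{d=d_j\}$ cover a neighborhood of $g$, so one of them contains a nonempty open set. On this set $d$ is smooth, and analytic if $\alpha^\vee$ is.

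Each point $x$ of this open set is a touching point with $\varphi=d$. Condition~\eqref{eq-transv} determines the covector $p$ of any longest path to $x$. The path is then the solution of~\eqref{eq-exp} with $q=d(x)p$, so it is unique.
\end{proof}

\section{\label{sec-cont}Continuity on Carnot groups}

From now on $G$ is a Carnot group, $\sspan\Cone=V_1$, and $\alpha$ is any continuous antinorm. The set $\A$ is closed, and $d$ is nonnegative and upper semicontinuous on $G$. So only lower semicontinuity at points with $d>0$ is in question. This is also the property required of a time separation in~\cite{KS}.

\begin{theorem}\label{th-2}
On a Carnot group the following conditions are equivalent:

\emph{(a)} $d$ is continuous on $G$;

\emph{(b)} $d$ vanishes on the boundary of $\A$;

\emph{(c)} $\exp(\ri\Cone)\subset\intt\A$.

\noindent In particular, continuity of $d$ on $G$ does not depend on the antinorm. These conditions hold if the step is at most two.
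\end{theorem}

\begin{proof}
Clearly (a) implies (b). Since $d(\exp v)\geqslant\alpha(v)$, condition (b) implies (c).

Assume (c), and let $u$ be a longest path to a point $g$ with $d(g)>0$. Choose a Lebesgue point $t\in(0,1)$ of $u$ with $v=u(t)\in\ri\Cone$, and put $b_\varepsilon=g_u(t)^{-1}g_u(t+\varepsilon)$. The point $\delta_{1/\varepsilon}b_\varepsilon$ is the endpoint of the control $s\mapsto u(t+\varepsilon s)$, which tends to $v$ in $L^1$. So $\delta_{1/\varepsilon}b_\varepsilon\to\exp v$, and $b_\varepsilon\in\intt\A$ for small $\varepsilon$. Hence the open set
$$
g_u(t)\cdot\intt\A\cdot g_u(t+\varepsilon)^{-1}g
$$
contains $g$. By~\eqref{eq-triangle} we have $d\geqslant d(g)-\int_t^{t+\varepsilon}\alpha(u)$ on this set. This proves (a).

Let the step be at most two and $v\in\ri\Cone$. Take a Lipschitz loop $y$ in $V_1$ with $y(0)=y(1)=0$ and $\int_0^1y\,dt=0$. If $\dot y$ is small and $v'\in V_1$ is close to $v$, then the control $v'+\dot y$ is admissible. Its endpoint is $\exp\bigl(v'+\frac12\int_0^1[y,\dot y]\,dt\bigr)$. A triangular loop with vertices $0,a,b$, followed by its negative with the same timing, has zero mean and contributes $[a,b]$ to the second summand. A fixed number of such pairs with small $a,b$ produces a whole neighborhood of zero in $[V_1,V_1]$. So (c) holds.
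\end{proof}

\begin{theorem}\label{th-3}
Let $r\geqslant2$ and $s\geqslant1$.

\emph{(1)} If $s\leqslant2$ or $(r,s)=(2,3)$, then $d$ is continuous on $\intt\A$ for every Carnot group of rank $r$ and step $s$, every closed convex salient cone spanning its first layer and every continuous antinorm.

\emph{(2)} For any other pair $(r,s)$ there is a Carnot group of rank $r$ and step $s$ with the antinorm $\sqrt{u_0^2-u_1^2-\dots-u_{r-1}^2}$ for which $d$ is discontinuous at a point of $\intt\A$.
\end{theorem}

We need coordinates on some groups of rank two. Let $I$ be a finite nonempty set of integer pairs $(i,j)$ with $i\geqslant0$, $j\geqslant1$. Suppose that together with $(i,j)$ it contains all such pairs $(i',j')$ with $i'\leqslant i$, $j'\leqslant j$. On $\R^{2+|I|}$ consider the fields
$$
X_0=\frac{\partial}{\partial t}+\sum_{(i,j)\in I}t^ix^j\frac{\partial}{\partial m_{ij}},\qquad X_1=\frac{\partial}{\partial x}.
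$$
The brackets $(\ad X_0)^i(\ad X_1)^jX_0$, $j\geqslant1$, are obtained by differentiating the coefficients. They commute with each other and vanish for $(i,j)\notin I$. The remaining ones form a frame together with $X_0,X_1$. So $X_0,X_1$ are left-invariant generators of a Carnot group $G_I$ of step $\max_I(i+j+1)$, with the identity at the origin.

In a suitable basis any closed convex salient cone spanning a plane is $\{|u_1|\leqslant u_0\}$. For this cone admissible curves correspond to $1$-Lipschitz functions $x:[0,T]\to\R$ with $x(0)=0$. The endpoint has coordinates
$$
T,\qquad x(T),\qquad m_{ij}(x)=\int_0^Tt^ix(t)^j\,dt,
$$
and the length is $\int_0^T\alpha(1,\dot x)\,dt$.

\begin{proof}[Proof of Theorem~\ref{th-3}\,(1)]
By Theorem~\ref{th-2} only the case $(r,s)=(2,3)$ remains. The free group of this type is $G_I$ with $I=\{(0,1),(1,1),(0,2)\}$. Any other one is its quotient in which $m_{11},m_{02}$ are replaced by one nontrivial linear combination. Because of dilations it suffices to prove lower semicontinuity on the slice $T=1$. There the endpoint is given by one of the following collections:
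$$
\bigl(x(1),m_{01},m_{11},m_{02}\bigr),\qquad\bigl(x(1),m_{01},m_{02}+c\,m_{11}\bigr),\qquad\bigl(x(1),m_{01},m_{11}\bigr).
$$
Each consists of a linear map $\Lambda(x)$ and at most one strictly convex functional $K(x)$.

Let $x$ be a longest path to $g\in\intt\A$, where $d(g)>0$. For some $\delta>0$ the set $E=\{|\dot x|\leqslant1-\delta\}$ has positive measure. Let $Y$ be the space of Lipschitz functions $y$ with $y(0)=0$ and $\dot y=0$ outside $E$. The components of $\Lambda(y)$ are integrals of $\dot y$ against linearly independent polynomials. So $\Lambda|_Y$ is surjective and has a nonzero kernel. If $K$ is absent, then small perturbations from $Y$ reach a neighborhood of $g$ with a small change of length, and we are done.

Otherwise take a small nonzero $y\in Y\cap\ker\Lambda$. By strict convexity one of the curves $x\pm y$, say $x_+$, satisfies $K(x_+)>K(x)$. Since $g$ is an interior point, there is an admissible $\tilde x$ with $\Lambda(\tilde x)=\Lambda(x)$ and $K(\tilde x)<K(x)$. Put $x_-=x+\varepsilon(\tilde x-x)$ with small $\varepsilon>0$. Then $K(x_-)<K(x)$ by convexity.

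All curves of the segment $[x_-,x_+]$ are admissible and have the same value of $\Lambda$. Their derivatives are as close to $\dot x$ in $L^\infty$ as we wish. Translate this segment by a sufficiently small element of $Y$. The curves stay admissible, and $\Lambda$ takes any prescribed value near $\Lambda(x)$. By the intermediate value theorem $K$ takes on the translated segment all values in a fixed neighborhood of $K(x)$. Thus a neighborhood of $g$ in the slice is reached by curves of length arbitrarily close to $d(g)$.
\end{proof}

\section{\label{sec-ex}Examples and corollaries}

\begin{example}\label{ex-1}
For $s\geqslant4$ take the group $G_I$ with
$$
I=\{(i,1)\mid0\leqslant i\leqslant s-2\}\cup\{(0,2),(1,2),(0,3)\}
$$
and the antinorm $\sqrt{u_0^2-u_1^2}$. It has rank $2$ and step $s$. For $s=4$ it has dimension $8$, so it is the free Carnot group of this step. Put $\eta(t)=\sqrt{1+t^2}$ and $\xi=\eta-1$. Let $g_\varepsilon$ be the endpoint of the arc of a hyperbola $x=\varepsilon\xi(t)$, $t\in[0,1]$.
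\end{example}

\begin{proposition}\label{prop-1}
For all small $\varepsilon>0$ the point $g_\varepsilon$ lies in $\intt\A$, and
$$
d(g_\varepsilon)\geqslant1-\varepsilon^2,\qquad\liminf_{g\to g_\varepsilon}d(g)\leqslant1-\tfrac92\varepsilon^2.
$$
\end{proposition}

\begin{proof}
The first inequality holds since $|\dot\xi|\leqslant1$ and $\sqrt{1-v^2}\geqslant1-v^2$. For the second one we use a coordinate whose increment is a weighted square, as in the classical examples of abnormal minimizers~\cite{LS}. The polynomial $W(t,y)=y^3-3(1+t^2)y$ satisfies
$$
W(t,y)-W(t,\eta)=(y-\eta)^2(y+2\eta).
$$
On the other hand,
$$
\int_0^1W(t,1+x/\varepsilon)\,dt=-3-3\varepsilon^{-1}m_{21}+3\varepsilon^{-2}m_{02}+\varepsilon^{-3}m_{03}.
$$
Decrease the coordinate $m_{03}$ of $g_\varepsilon$ by any positive amount, and let an admissible curve $x$ reach the new point. For $y=1+x/\varepsilon$ we get $\int_0^1(y-\eta)^2(y+2\eta)\,dt<0$. So $y<-2$ at some time, i.e., $x<-3\varepsilon$. Then $\int_0^1\dot x^2\,dt>9\varepsilon^2$. Since $\sqrt{1-v^2}\leqslant1-v^2/2$, the length of $x$ is less than $1-\frac92\varepsilon^2$.

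To show that $g_\varepsilon$ is an interior point, consider for the moment all Lipschitz functions on $[0,1]$ with $x(0)=0$. Let $\Lambda(x)\in\R^k$ consist of $x(1)$ and all $m_{ij}(x)$, $(i,j)\in I$, except $m_{03}$. The function $\xi$ is not rational, so $1,t,\dots,t^{s-2},\xi,t\xi$ are linearly independent. Hence the differential of $\Lambda$ at $\xi$ is surjective. Choose $\varphi_1,\dots,\varphi_k$ that it sends to a basis, and put $\xi_c=\xi+\sum c_i\varphi_i$ for $c\in\R^k$.

Take a nonnegative Lipschitz function $\psi$ on $\R$, supported in $[0,1]$, with $\int\psi^3=1$. The spikes $\psi_l(t)=l\psi(l^3t)$ satisfy
$$
\psi_l(0)=\psi_l(1)=0,\qquad\int\psi_l\to0,\qquad\int\psi_l^2\to0,\qquad\int\psi_l^3=1.
$$
Therefore the continuous maps
$$
\Psi_l(c,b)=(\Lambda,m_{03})\bigl(\xi_c+b^{1/3}\psi_l\bigr),\qquad(c,b)\in\R^k\times\R,
$$
converge uniformly on bounded sets to $\Psi(c,b)=(\Lambda(\xi_c),\,m_{03}(\xi_c)+b)$. The map $\Psi$ is a diffeomorphism near zero. Fix a small closed ball centered at zero. By the homotopy invariance of the degree, for some large $l$ its image under $\Psi_l$ contains a neighborhood of $\Psi(0)$.

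For this $l$ the functions used have a common Lipschitz constant $M$. After multiplication by $\varepsilon\leqslant1/M$ they are admissible. This multiplication acts on $(\Lambda,m_{03})$ by an invertible linear map. So $\A$ contains a neighborhood of $g_\varepsilon$ in the slice $T=1$. By dilations it contains a neighborhood of $g_\varepsilon$ in $G$.
\end{proof}

In step three we use curves with a light-like arc.

\begin{example}\label{ex-2}
Let $\kappa=0.99$. On $\R^7$ with coordinates $t,a,f\in\R$, $z=x_1+ix_2\in\C$ and $m=m_1+im_2\in\C$ consider the fields
\begin{gather*}
X_0=\partial_t+x_1\partial_{m_1}+x_2\partial_{m_2}+|z|^2\partial_f,\\
X_1=\partial_{x_1}-x_2\partial_a+2\kappa x_1x_2\partial_f,\qquad
X_2=\partial_{x_2}+x_1\partial_a-\kappa(x_1^2-x_2^2)\partial_f.
\end{gather*}
We have $[X_j,X_0]=\partial_{m_j}+2x_j\partial_f$ for $j=1,2$, and $[X_1,X_2]=2\partial_a-4\kappa x_1\partial_f$. The brackets of length three span $\R\partial_f$. So these fields are left-invariant generators of a Carnot group of rank $3$ and step $3$, with the identity at the origin. Take the antinorm $\sqrt{u_0^2-u_1^2-u_2^2}$.

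Admissible curves correspond to $1$-Lipschitz functions $z:[0,T]\to\C$ with $z(0)=0$. The endpoint is $(T,z(T),m,a,f)$, where
$$
m(z)=\int z\,dt,\qquad a(z)=\int\im(\bar z\dot z)\,dt,\qquad f(z)=\int\bigl(|z|^2-\kappa\im(\bar z^2\dot z)\bigr)dt.
$$
The length is $T-\Delta(z)$, where $\Delta(z)=\int\bigl(1-\sqrt{1-|\dot z|^2}\bigr)dt$. Waiting at $z=0$ changes none of $m,a,f,\Delta$.
\end{example}

\begin{proposition}\label{prop-2}
In Example~\ref{ex-2} the distance is discontinuous at some points of $\intt\A$.
\end{proposition}

The proof takes three lemmas. On any time interval we have $f\geqslant(1-\kappa)\int|z|^2dt$ and $\Delta\geqslant\frac12\int|\dot z|^2dt$. Hence
\begin{equation}\label{eq-area}
a(z)^2\leqslant\frac{2}{1-\kappa}\,f(z)\,\Delta(z).
\end{equation}

\begin{lemma}\label{lem-loops}
Let an admissible curve $z_0$ end at $y\in\C$. For any $m\in\C$, $a\in\R$ and $f>f(z_0)$ the point $(T,y,m,a,f)$ lies in $\intt\A$ for all large $T$.
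\end{lemma}

\begin{proof}
We can insert a loop at $0$ before $z_0$, and $\intt\A\cdot\A\subset\intt\A$. So it suffices to consider $y=0$ and $f>0$. We traverse all loops at unit speed.

A circle through $0$ gives any value of $a$. Going out and back along a segment gives any value of $m$, with $a=0$. So each pair $(m',a')$ near $(m,a)$ is realized by a loop, with uniformly bounded $T$ and $f$. Replace this loop by $k$ copies of it scaled by $k^{-1/2}$. The pair $(m',a')$ is preserved and $f$ is divided by $\sqrt k$. Fix $k$ for which the new values are less than $f/2$. Going out and back along $[0,\rho]$ and then along $[-\rho,0]$ adds $(0,0,4\rho^3/3)$ to $(m,a,f)$. Waiting increases $T$ only.

Thus all points $(T',0,m',a',f')$ with $(m',a',f')$ near $(m,a,f)$ and large $T'$ are attainable. A final short segment leads to any small value of $z$. It changes the other coordinates by $O(|z|)$, and this is compensated by the choice of the loop.
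\end{proof}

For paths in $\C$ consider the functional
$$
\LL(z)=\int\bigl(|z|^2|\dot z|-\kappa\im(\bar z^2\dot z)\bigr)dt,
$$
which does not depend on the parametrization. For an admissible curve $f(z)\geqslant\LL(z)$, with equality exactly when $|\dot z|=1$ almost everywhere on $\{z\neq0\}$. The functional $\LL$ is invariant under the reflection $z\mapsto-\bar z$ and homogeneous of degree $3$ under dilations of $\C$. Let $\varrho(y,y')$ be its infimum over paths from $y$ to $y'$, and put $\Phi(y)=\varrho(0,y)$.

The functional $\LL$ lies between $(1-\kappa)\int|z|^2|dz|$ and $(1+\kappa)\int|z|^2|dz|$. So $\varrho$ is continuous and $\Phi(y)$ is comparable with $|y|^3$. The length metric $|z|^2|dz|$ is proper and gives the usual topology. By the Arzel\`a--Ascoli theorem and lower semicontinuity, any two points are joined by an \emph{$\LL$-minimizer}, a continuous path that is locally Lipschitz outside the origin.

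On $\C\setminus0$ the functional $\LL$ is the length of a smooth strongly convex Finsler metric of Randers type. Hence minimizers are smooth geodesics there. They have no corners and are determined by a point and a direction~\cite{BCS}. A minimizer issuing from $0$ never returns to $0$. Along it, in Euclidean arc length $\sigma$,
\begin{equation}\label{eq-growth}
\frac{d}{d\sigma}\Phi(z)\geqslant(1-\kappa)|z|^2\geqslant c\,\Phi(z)^{2/3},\qquad c>0.
\end{equation}
So a minimizer from $0$ to $y$ has Euclidean length at most $C|y|$. At unit speed it is an admissible curve with $f=\Phi(y)$.

\begin{lemma}\label{lem-randers}
\emph{(a)} If an $\LL$-minimizer issuing from $0$ has an interior point on the imaginary axis, then it is contained in this axis.

\emph{(b)} Apart from its ends, an $\LL$-minimizer $z$ from $0$ to $i$ lies either in $\{\re z>0\}$, and then $a(z)>0$, or in $\{\re z<0\}$, and then $a(z)<0$.
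\end{lemma}

\begin{proof}
(a) Reflect the part of the minimizer before that point. The result is again a minimizer, so it has no corner. Hence the geodesic is tangent to the axis, and by uniqueness it coincides with its reflection.

(b) The segment $[0,i]$ has $\LL=(1+\kappa)/3>0.66$. Compare it with the path that follows the circle $z=2\cos\theta\,e^{i\theta}$ for $-\pi/2\leqslant\theta\leqslant\pi/3$, and then the unit circle from $e^{i\pi/3}$ to $i$. The integrand of $\LL$ in the parameter $\theta$ is $8(1-\kappa)\cos^2\theta$ on the first part and $1-\kappa\cos\theta$ on the second. So this path has
$$
\LL\leqslant4\pi(1-\kappa)+\pi/6<0.65.
$$
Thus the segment is not a minimizer. By (a) every minimizer from $0$ to $i$ lies in one of the open half-planes.

The reflection changes the sign of $a$, so we may consider the right half-plane. The function $\theta=\arg z$ takes values in $(-\pi/2,\pi/2)$ and tends to $\pi/2$ at the end. Suppose that it is not nondecreasing. Choosing a suitable regular value of $\theta$, we find times $t_1<t_2$ with
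$$
\theta(t_1)=\theta(t_2),\qquad\dot\theta(t_1)<0<\dot\theta(t_2).
$$
Then $z(t_2)=\lambda z(t_1)$ for some $\lambda>0$. By homogeneity the path $\lambda z|_{[0,t_1]}$ is a minimizer from $0$ to $z(t_2)$. Followed by the part of $z$ after $t_2$, it is a minimizer with a corner, which is impossible. So $\theta$ is nondecreasing and nonconstant, and $a(z)=\int|z|^2d\theta>0$.
\end{proof}

\begin{lemma}\label{lem-conv}
Let $w_k$ be admissible curves ending at points $y_k\to i$. Assume that $\limsup f(w_k)\leqslant\Phi(i)$ and that $\Delta(w_k)$ is bounded. Shift the time so that the curves end at $t=0$, and extend them by zero to the past. Then a subsequence converges uniformly to an $\LL$-minimizer $w$ from $0$ to $i$, and $a(w_k)\to a(w)$ along it.
\end{lemma}

\begin{proof}
A subsequence converges locally uniformly on $(-\infty,0]$ to a $1$-Lipschitz function $w$, and the derivatives converge weakly-$*$. On compact intervals the integrals $a$ and $f$ converge. The integrand of $f$ is nonnegative, so $f(w)\leqslant\Phi(i)$. In particular $w\in L^2$, and therefore $w(t)\to0$ as $t\to-\infty$. It follows that
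$$
\Phi(i)\leqslant\LL(w)\leqslant f(w)\leqslant\Phi(i).
$$
Thus $w$ is a minimizer, traversed at unit speed outside the origin. By~\eqref{eq-growth} it vanishes on some half-line $(-\infty,-R]$.

The integrals $f(w_k)$ over $[-R,0]$ already tend to $\Phi(i)$. So the integrals over this half-line tend to zero. By the Lipschitz bound $w_k\to0$ uniformly on it, and by~\eqref{eq-area} its contribution to $a(w_k)$ tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-2}]
Let $\Gamma=\{\zeta\mid|\zeta|=1/2,\ \re\zeta\geqslant0\}$ and
$$
\Phi_+(y)=\min_{\zeta\in\Gamma}\bigl(\Phi(\zeta)+\varrho(\zeta,y)\bigr).
$$
This function is continuous, and $\Phi_+(i)=\Phi(i)$ by the reflection symmetry. Take points $y_k\to i$ with $\re y_k<0$. Let $\zeta_k\in\Gamma$ realize $\Phi_+(y_k)$. Let $z_k$ consist of minimizers from $0$ to $\zeta_k$ and from $\zeta_k$ to $y_k$.

For a point $x$ of the second piece we have $\Phi_+(y_k)\geqslant\Phi(\zeta_k)+\varrho(x,y_k)$ and $\varrho(x,y_k)\geqslant\Phi(y_k)-\Phi(x)$. Hence
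$$
\Phi(x)\geqslant\Phi(\zeta_k)-\bigl(\Phi_+(y_k)-\Phi(y_k)\bigr).
$$
So for large $k$ the second piece stays uniformly away from the origin. The Euclidean lengths of the paths $z_k$ are therefore bounded by a constant $L$. At unit speed these paths are admissible, with $f(z_k)=\Phi_+(y_k)$ and $\Delta(z_k)\leqslant L$.

By Lemma~\ref{lem-conv} we may assume that $z_k$ converge to a minimizer from $0$ to $i$. This minimizer meets $\Gamma$. By Lemma~\ref{lem-randers}(b) it lies in the right half-plane. Consequently $\re\zeta_k>0$ for large $k$, and
\begin{equation}\label{eq-positive}
\lim a(z_k)>0.
\end{equation}
The path $z_k$ passes from the right half-plane to the left one. By Lemma~\ref{lem-randers}(a) it is not a minimizer, so $f(z_k)>\Phi(y_k)$. Apply Lemma~\ref{lem-loops}, taking for $z_0$ a minimizer from $0$ to $y_k$. We find $T_k>L+1$ such that
$$
g_k=\bigl(T_k,\,y_k,\,m(z_k),\,a(z_k),\,f(z_k)\bigr)\in\intt\A.
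$$
This point is reached by waiting at the origin and then following $z_k$. Hence $d(g_k)\geqslant T_k-L$.

Suppose that $d$ is continuous at $g_k$ for infinitely many $k$. Decreasing the last coordinate of $g_k$ slightly, we obtain admissible curves $w_k$ ending at $y_k$ with
$$
a(w_k)=a(z_k),\qquad f(w_k)<\Phi_+(y_k),\qquad\Delta(w_k)\leqslant L+1.
$$
Since $\LL(w_k)<\Phi_+(y_k)$, the curve $w_k$ does not meet $\Gamma$. So it crosses the circle $|\zeta|=1/2$ in the left half-plane. By Lemmas~\ref{lem-conv} and~\ref{lem-randers}(b) a subsequence converges to a minimizer lying in the left half-plane, and $a(w_k)$ tends to a negative number. This contradicts~\eqref{eq-positive}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-3}\,(2)]
Proposition~\ref{prop-1} covers $r=2$, $s\geqslant4$, and Proposition~\ref{prop-2} covers $r=s=3$. To raise the rank, pass to $G\times\R^k$ and subtract the square of the Euclidean norm on $\R^k$ from the quadratic form. The projection to $G$ sends admissible curves to admissible curves and does not decrease the length. So the new distance at $(g,0)$ equals $d(g)$.

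If $g\in\intt\A$, then $g\in\intt\A\cdot\exp(\varepsilon X_0)$ for small $\varepsilon>0$. While the first component runs along $\exp(tX_0)$, $0\leqslant t\leqslant\varepsilon$, the second one can move by any vector of norm at most $\varepsilon$. So $(g,0)$ is an interior point of the new attainable set, and a discontinuity at $g$ gives one at $(g,0)$.
\end{proof}

The set where such jumps occur is always small.

\begin{corollary}
On a Carnot group the discontinuity set of $d$ has Haar measure zero. If $\alpha^\vee$ is an antinorm and is smooth on $\intt\Cone^\vee$, in particular if $\alpha$ is quadratic, then this set is also nowhere dense.
\end{corollary}

\begin{proof}
The second statement follows from Theorem~\ref{th-1} and Remark~\ref{rem-carnot}, since $d=0$ on the open set $G\setminus\A$.

A discontinuity point lies on the boundary of the closed set $B_c=\{d\geqslant c\}$ for some rational $c>0$. Fix a nonempty bounded open set $U\subset\A$. By~\eqref{eq-triangle}, for $g\in\partial B_c$ the open sets $g\,\delta_\lambda U$ lie in $B_c$ and thus miss $\partial B_c$. They fill a fixed proportion of Carnot--Carath\'eodory balls of radius comparable with $\lambda$ centered at $g$. So $\partial B_c$ has no density points, and its measure is zero.
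\end{proof}

\end{document}
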